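# A sharp tail inequality for Kuiper's statistic, with application to circular quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the origin of the circle is chosen from the data, empirical quantiles have to be controlled over all origins at once, and the relevant error is Kuiper's statistic $V_n$. We prove that, for independent and identically distributed angles, every sample size $n$ and every $x\ge1$,

$$\Pr(\sqrt n\,V_n>x)\le\sum_{k\ge1}(8k^2x^2-2)e^{-2k^2x^2}.$$

The right-hand side is the limiting tail, so no smaller bound holds for all $n$. The range $x\ge 1$ is the largest on which the inequality holds for all $n$. This is the circular counterpart of Massart's sharp form of the Dvoretzky–Kiefer–Wolfowitz inequality. It shows that the asymptotic Kuiper test of a specified distribution is valid in every finite sample, at all levels up to $0.82$.

For a covariate window fixed in advance, and up to the bias of that window, we deduce finite-sample guarantees for conditional circular quantiles, simultaneously over all origins and all orders.

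*Key words:* Circular Quantile, Dvoretzky–Kiefer–Wolfowitz Inequality, Kuiper Statistic, Predictive Arc, Renewal Process

*2020 MSC:* 62G30, 60E15, 62H11, 62G08

## 1. Introduction

A circular quantile is defined only after the circle has been cut. Di Marzio et al. (2012, 2016) derived the asymptotic accuracy of unconditional and conditional quantile estimators for a fixed cut. For practical work, Di Marzio et al. (2016) recommend the cut that makes the estimated interval narrowest, and they orient a wind turbine by maximizing the estimated probability of an arc. Both procedures search over all origins using the data that produced the estimate. A theory for a fixed cut does not say how far their output can be trusted.

Let $P_n$ be the empirical distribution of $n$ independent angles with common law $P$. The error that is unaffected by such a search is

$$V_n=\sup_{A}|P_n(A)-P(A)|,\tag{1}$$

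where $A$ ranges over all arcs. It is the Kolmogorov distance maximized over the origin. For continuous $P$, Kuiper (1960) showed that, for $x>0$,

$$\lim_{n\to\infty}\Pr(\sqrt n\,V_n>x)=\mathcal K(x):=\sum_{k\ge1}\psi(kx),\qquad \psi(x)=(8x^2-2)e^{-2x^2}.\tag{2}$$

Here $\mathcal K$ is the tail of the range of a Brownian bridge.

For a fixed origin, the passage from the limit to finite samples is classical. Let $D_n^+$ and $D_n^-$ be the one-sided Kolmogorov statistics. Dvoretzky et al. (1956) bounded $\Pr(\sqrt nD_n^+>x)$ by a constant times its limit $e^{-2x^2}$. Birnbaum and McCarty (1958) conjectured that the constant is one. Massart (1990) proved this when $e^{-2x^2}\le1/2$, and Reeve (2024) gave a short proof without that restriction.

For Kuiper's statistic we know of no comparable published result. Since $V_n=D_n^++D_n^-$, Massart's theorem gives the bound $2e^{-x^2/2}$, whose exponent is too small by a factor of four. The general inequalities of Devroye (1982) and Talagrand (1994) have the right exponent, but carry a power of $n$ or an unspecified constant. The exact formulas of Stephens (1965) and Durbin (1973) allow numerical evaluation for a given $n$. Kuiper's expansion has the negative correction term $\mathcal K'(x)/(3\sqrt n)$, which shows that the limit is conservative for fixed $x$ and sufficiently large $n$.

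In this paper we prove that $\mathcal K(x)$ itself bounds the finite-sample tail for every $n$ if and only if $x\ge1$. The proof writes that tail in terms of a renewal process with uniform steps, and compares the resulting series with (2) term by term.

Section 2 states the inequality. Section 3 gives the renewal representation and the two comparisons on which the inequality rests. In Section 4 we apply it to conditional quantiles, minimum width arcs and optimal directions. Section 5 discusses its limits. Proofs are collected in the appendix.

## 2. Error of the circular distribution function over all origins

An arc is any connected subset of the circle. For the error (1) we get

**Theorem 1.** *Given a random sample of size $n\ge1$ from any distribution on the circle,*

$$\Pr(\sqrt n\,V_n>x)\le\mathcal K(x)\qquad\text{for all }x\ge1.\tag{3}$$

*If the distribution is continuous, then*

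$$\sup_{n\ge1}\Pr(\sqrt n\,V_n>x)=\begin{cases}\mathcal K(x),&x\ge1,\\ 1,&0<x<1.\end{cases}$$

*Proof.* See the appendix. □

Since $\mathcal K(x)<1$ for $x>0$, neither the bound nor its range can be improved uniformly in $n$. The theorem also applies to intervals of the line, and it has a one-term form.

**Corollary 1.** *Given a random sample from any distribution $P$ on the circle (the real line, resp.), let $A$ range over arcs (intervals, resp.). If $\varepsilon\ge1/(2\sqrt n)$, then*

$$\Pr\Big(\sup_A|P_n(A)-P(A)|>\varepsilon\Big)\le 8n\varepsilon^2e^{-2n\varepsilon^2}.$$

*The constant $8$ cannot be reduced.*

*Proof.* See the appendix. □

Let $x_\gamma$ solve $\mathcal K(x_\gamma)=\gamma$. Since $\mathcal K(1)=0.822\ldots$, the asymptotic critical value $x_\gamma$ is valid for every $n$ when $\gamma\le0.82$. Table 1 compares it with the critical value obtained from Massart's inequality.

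| $\gamma$ | $x_\gamma$ | $\{2\log(2/\gamma)\}^{1/2}$ | ratio of sample sizes |
|---|---|---|---|
| 0.10 | 1.620 | 2.448 | 2.3 |
| 0.05 | 1.747 | 2.716 | 2.4 |
| 0.01 | 2.001 | 3.255 | 2.6 |

Table 1: Critical values for $\sqrt nV_n$ that are valid for all $n$. The last column compares the sample sizes the two bounds require to guarantee the same accuracy.

## 3. Renewal representation

Let $S_d$ be the sum of the first $d$ of a sequence of independent uniform variables on $(0,1)$, with $S_0=0$. For $d\ge1$, let $f_d$ be the density of $S_d$. For $t\ge0$ put

$$\nu(t)=\min\{d:S_d>t\}.$$

The sample size enters only through the birthday probabilities

$$b(d)=\prod_{i=0}^{d-1}\Big(1-\frac in\Big),$$

which vanish for $d>n$, and through

$$g(d)=d\,b(d),\qquad h(d)=g(d)-g(d+1)=b(d)\Big\{\frac{d(d+1)}n-1\Big\}.$$

### 3.1. Exact tail probability

Letting $\nu_1,\nu_2,\ldots$ be independent copies of $\nu(c)$, define

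$$\Pi_k(c)=\sum_{d\ge1}f_d(c)\,E[h(d+\nu_1+\cdots+\nu_{k-1})],\qquad k\ge1.$$

In particular, $\Pi_1(c)=\sum_df_d(c)h(d)$. Then we have

**Theorem 2.** *Given a random sample of size $n$ from a continuous circular distribution, for every $c>1$,*

$$\Pr(nV_n>c)=\sum_{k\ge1}\Pi_k(c).\tag{4}$$

*Only finitely many terms are nonzero.*

*Proof.* See the appendix. □

The derivation starts from classical ideas. Rotating the empirical process at its minimum is the cyclic argument of Takács (1967) and Vervaat (1979), and the rotated path is the busy period of a queue. Chassaing and Marckert (2001) exploit the resulting link between empirical processes and labelled trees. The advantage of the form (4) is that $c$ appears only in the renewal process and $n$ only in $h$.

### 3.2. Comparison with the limit

With $c=x\sqrt n$, the term $\Pi_k(c)$ corresponds to $\psi(kx)$. In (2), the $k$th term is the first term evaluated at $kx$. In finite samples this identity survives as an inequality in the direction we need.

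**Theorem 3.** *If $c\ge\max(\sqrt n,9/4)$, then*

*i) $\Pi_k(c)\le\Pi_1(kc)$ for every $k\ge2$;*

*ii) $\Pi_1(c)\le\psi(c/\sqrt n)$.*

*Proof.* See the appendix. □

Theorems 2 and 3 give (3) except when $x\sqrt n<9/4$. In that case $n\le5$, and (4) can be evaluated directly.

**Remark 1.** The mechanism behind ii) is easiest to see for the one-sided statistic. For continuous $P$ and $c>0$, we show in the appendix that $\Pr(nD_n^+>c)=E[b(\nu(c))]$, and that

$$\frac{\mathrm d}{\mathrm dc}\Big\{e^{2c^2/n}E[b(\nu(c))]\Big\}=-e^{2c^2/n}\sum_{d\ge1}f_d(c)\,b(d)\,\frac{(d-2c)^2}{nd}\tag{5}$$

at non-integer $c$. Thus $e^{2x^2}\Pr(\sqrt nD_n^+>x)$ is nonincreasing in $x$, which implies Massart's inequality. For Kuiper's statistic the polynomial factor in $\psi$ must also be recovered without loss, and we do this by an exponential tilt of (5).

## 4. Application to conditional quantiles

Let $(U_1,\Theta_1),\ldots,(U_n,\Theta_n)$ be independent copies of $(U,\Theta)$, where $\Theta$ is an angle and $U$ takes values in any measurable space $\mathbb U$. Write $P_u$ for the conditional law of $\Theta$ given $U=u$.

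Fix $u$ and a non-random function $Q:\mathbb U\to[0,1]$ with $E[Q(U)]>0$. Retain the $i$th observation with probability $Q(U_i)$, independently across observations. Let $N$ be the number retained, and let $\hat P$ be the empirical law of the retained angles. If $Q$ is the indicator of a window around $u$, no randomization is involved, and the quantiles of $\hat P$ are the local constant check function estimators of Di Marzio et al. (2016) with a uniform kernel.

Let $\beta$ be any bound on the bias, in the sense that

$$\sup_A\left|\frac{E[Q(U)P_U(A)]}{E[Q(U)]}-P_u(A)\right|\le\beta.$$

For example, if $u\mapsto P_u(A)$ is $L$-Lipschitz for every arc and the window has radius $r$, we can take $\beta=Lr$. Then we obtain

**Theorem 4.** *Assume that $P_u$ is continuous. Let $0<\gamma\le0.82$, and put $\varepsilon=x_\gamma/\sqrt N+\beta$. Conditionally on any value $N\ge1$, with probability at least $1-\gamma$ all of the following hold.*

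*i) For every origin $\theta_0$ and every $\alpha\in(0,1)$, each $\alpha$th quantile $\hat q$ of $\hat P$, measured from $\theta_0$, satisfies $|P_u([\theta_0,\hat q])-\alpha|\le\varepsilon$.*

*ii) For every $\alpha\in(0,1-2\varepsilon]$, each shortest closed arc with $\hat P$-mass at least $\alpha+\varepsilon$ has $P_u$-mass at least $\alpha$. It is no longer than any arc with $P_u$-mass at least $\alpha+2\varepsilon$.*

*iii) For every width, each closed arc of that width which maximizes $\hat P$ has $P_u$-mass within $2\varepsilon$ of the largest possible for that width.*

*Proof.* See the appendix. □

Part ii) calibrates the minimum width criterion, and part iii) bounds the loss in the turbine direction problem. The origin, the order and the width may all be chosen after seeing the data. If $\beta=0$, the probability of the event in i) tends to $1-\gamma$ as $N\to\infty$, by (2). Hence $x_\gamma$ cannot be lowered.

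**Remark 2.** Smoothing the response with a circular kernel density $K_\kappa$ averages the mass of an arc over its rotations. On the event used in the proof of Theorem 4, therefore,

$$\sup_A|(K_\kappa*\hat P)(A)-(K_\kappa*P_u)(A)|\le\varepsilon$$

for all $\kappa$ at once. Relative to its smoothed target, the corresponding double-kernel estimator keeps the same bound when $\kappa$ is selected by cross-validation.

## 5. Discussion

Theorem 1 determines the best sample-size-free tail bound for the empirical process indexed by arcs, or by intervals. It can replace the Dvoretzky–Kiefer–Wolfowitz inequality in arguments where both ends of an interval depend on the data.

The proof uses equal weights and identically distributed observations. For this reason Theorem 4 covers uniform windows and randomized kernel weights, but not local linear weights or a window selected from the responses. For $x<1$ we have shown only that (3) fails at $n=1$, and we have not determined the other sample sizes at which it fails.

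## Appendix

*Proof of Theorem 1.* We use Theorems 2 and 3, whose proofs below do not depend on this one.

Generate the sample by applying a quantile function to uniform variables. The preimage of an arc is an interval of $(0,1)$ or the complement of one. So $V_n$ is at most the statistic of the uniform sample, and it suffices to prove (3) for continuous distributions.

Put $c=x\sqrt n\ge\sqrt n$. If $c\ge9/4$, Theorems 2 and 3 give

$$\Pr(nV_n>c)=\sum_k\Pi_k(c)\le\sum_k\Pi_1(kc)\le\sum_k\psi(kx).$$

If $c<9/4$, then $n\le5$. For $n=1$ we have $V_1=1$, and the tail is zero. For the other cases, note that a nonzero term of $\Pi_k(c)$ with $k\ge2$ evaluates $h$ at an integer which is at least $4$ if $c>1$, and at least $6$ if $c\ge2$. Hence the tail equals $\Pi_1(c)$, which is

$$\begin{aligned}
&f_2(c)=(2-c)_+&&(n=2,\ c>1),\\
&\tfrac23\{f_2(c)+f_3(c)\}&&(n=3,\ c>1),\\
&\tfrac34f_3(c)+\tfrac38f_4(c)&&(n=4,\ c\ge2),\\
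&0.672f_3(c)+0.576f_4(c)+0.192f_5(c)&&(n=5,\ c\ge2).
\end{aligned}$$

The second expression equals $1-\frac23(c-1)^2$ on $(1,2]$. Also, $f_3(c)=(3-c)^2/2$ on $[2,3]$, and $f_4,f_5\le2/3$. These facts give Table 2.

| $n$ | range of $c$ | tail at left end is at most | $\psi(c/\sqrt n)$ at right end is at least |
|---|---|---|---|
| 2 | [1.4, 1.6] | 0.600 | 0.63 |
| 2 | [1.6, 1.8] | 0.400 | 0.42 |
| 2 | [1.8, 2] | 0.200 | 0.25 |
| 3 | [1.7, 1.9] | 0.674 | 0.68 |
| 3 | [1.9, 2] | 0.460 | 0.60 |
| 3 | [2, 2.25] | 0.334 | 0.39 |
| 4 | [2, 2.25] | 0.625 | 0.64 |
| 5 | [2.2, 2.25] | 0.728 | 0.80 |

Table 2: The cases $\sqrt n\le c<9/4$. For $n=2$ the tail vanishes when $c\ge2$.

The tail is nonincreasing, and $\psi$ is positive and decreasing on $[1,\infty)$. So in these cases the tail is at most $\psi(x)\le\mathcal K(x)$. This proves (3). The value of the supremum follows from (2) when $x\ge1$, and from $V_1=1$ when $x<1$. □

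*Proof of Corollary 1.* The same quantile transformation covers the line. Put $x=\varepsilon\sqrt n$. For $1/2\le x\le1$ we have $8x^2e^{-2x^2}>1$, so there is nothing to prove. For $x\ge1$,

$$e^{2x^2}\sum_{k\ge2}\psi(kx)\le\sum_{k\ge2}8k^2e^{-2(k^2-1)}<2,$$

and so $\mathcal K(x)\le8x^2e^{-2x^2}$. The ratio of these two quantities tends to one as $x\to\infty$. By (2), the constant is optimal. □

*Proof of Theorem 2.* Take the sample to be uniform on a circle of circumference $n$. Then $nV_n$ is the range of the periodic function that jumps by one at each observation and otherwise has slope $-1$. Its infimum is the left limit at an almost surely unique observation.

By exchangeability, $\Pr(nV_n\le c)$ is $n$ times the probability that this observation is the first one and that $nV_n\le c$. Put the origin at the first observation. The others are independent and uniform on $(0,n)$, like the jumps of a unit Poisson process $Z$ given $Z(n)=n-1$. Let $X(t)=1+Z(t)-t$, and let $\zeta$ be its first zero. Multiplying by $\Pr(Z(n)=n-1)$, we obtain

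$$\Pr\Big(\zeta=n,\ \max_{t\le\zeta}X(t)\le c\Big)=\frac{e^{-n}n^{n-1}}{n!}\Pr(nV_n\le c).$$

For $0<z<1/e$, therefore,

$$\Gamma(c):=\sum_{n\ge1}\frac{n^{n-1}z^n}{n!}\Pr(nV_n\le c)=E\Big[(ez)^\zeta;\ \max_{t\le\zeta}X(t)\le c\Big].$$

The running minimum of $X$ descends from $1$ to $0$ at unit speed. The descent is interrupted at levels forming a unit Poisson process on $(0,1)$. By the strong Markov property, each interruption is an independent copy of the whole path, raised by that level. Moreover, $\zeta$ is one plus the sum of their durations. Consequently $\Gamma(c)=0$ for $c<1$, and for $c\ge1$

$$\Gamma(c)=ez\exp\Big[\int_0^1\{\Gamma(c-s)-1\}\,\mathrm ds\Big]=z\exp\Big\{\int_{c-1}^c\Gamma(s)\,\mathrm ds\Big\}.$$

So $y(c)=\exp\{-\int_0^c\Gamma(s)\,\mathrm ds\}$ satisfies

$$y=1\text{ on }[0,1],\qquad y'(c)=-z\,y(c-1)\quad(c>1).\tag{6}$$

Write $z=Te^{-T}$ with $0<T<1$, and put $w(c)=e^{cT}y(c)$. Then (6) becomes

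$$w(c)=1+T\int_{(c-1)_+}^cw(s)\,\mathrm ds.$$

Iterating this equation gives

$$w(c)=\sum_{d\ge0}T^d\Pr(S_d\le c)=\frac{1-E[T^{\nu(c)}]}{1-T}.\tag{7}$$

Hence, for $c>1$,

$$T-\Gamma(c)=\frac{w'(c)}{w(c)}=(1-T)\sum_{d\ge1}f_d(c)T^d\sum_{k\ge1}\big\{E[T^{\nu(c)}]\big\}^{k-1}.\tag{8}$$

Both sides are analytic in $z$ near zero. By Lagrange inversion, the coefficient of $z^n$ in $T^d$ is $g(d)n^{n-1}/n!$. The coefficient in $(1-T)T^d$ is therefore $h(d)n^{n-1}/n!$. Comparing coefficients in (8) gives (4). Terms with $k>n$ vanish because $h(d)=0$ for $d>n$. □

The proof of Theorem 3 needs two lemmas. Both rest on the identity

$$\Pr(\nu(t)=d)=\Pr(S_{d-1}\le t)-\Pr(S_d\le t)=\Big(1-\frac td\Big)f_d(t),\qquad t>0,\tag{9}$$

which is a form of the recurrence for cardinal B-splines. It is immediate for $d=1$. For $d\ge2$, use

$$\Pr(S_d\le t)=\frac1{d!}\sum_j(-1)^j\binom dj(t-j)_+^d.$$

In each of the last two members of (9), the term $(-1)^j\binom dj(t-j)_+^{d-1}/d!$ then has coefficient $d-t$.

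**Lemma 1.** *Let $p\in\{1,2\}$, $t>1$ and $2t^2\ge pn$. Then*

$$E[\nu(t)^p\,b(\nu(t))]\le\Big(2t-\frac p2\Big)^p\exp\Big\{-\frac{2t^2}n-\frac p{3t}\Big(\frac{2t^2}n-p\Big)\Big\}.$$

*Proof.* Fix $R\ge n$. For $0\le s<R$, put

$$a_d(s)=b(d)(1-s/R)^{-d},\qquad \Phi(s)=\sum_d\Pr(\nu(s)=d)\,a_d(s).$$

The function $\Phi$ is continuous and piecewise smooth, with $\Phi(0)=1$. At non-integer $s$, the derivative of $\Pr(\nu(s)=d)$ is $f_{d-1}(s)-f_d(s)$, where $f_0=0$. Summation by parts and (9) give

$$\begin{aligned}
\Phi'(s)&=\sum_df_d(s)a_d(s)\Big\{\frac{(1-d/n)R}{R-s}-1+\frac{d-s}{R-s}\Big\}\\
&=-\frac{1/n-1/R}{1-s/R}\sum_dd\,f_d(s)a_d(s).
\end{aligned}\tag{10}$$

Now $d\ge4s(1-s/d)$, because $(d-2s)^2\ge0$. By (9) again, the last sum is at least $4s\Phi(s)$. Using $(1-s/R)^{-1}\ge1+s/R$ and integrating, we find for $t<R$ that

$$\Phi(t)\le\exp\Big\{-2t^2\Big(\frac1n-\frac1R\Big)\Big(1+\frac{2t}{3R}\Big)\Big\}.\tag{11}$$

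Choose $R=2t^2/p$, so that $R\ge n$ and $t/R=p/(2t)<1$. Put $\theta=-\log(1-t/R)$. For every $d\ge 1$ we have $d^p\le(p/\theta)^pe^{-p}e^{\theta d}$. The inequality between logarithmic and arithmetic means gives $1/\theta\le R/t-1/2$, that is, $p/\theta\le2t-p/2$. Thus the expectation in the lemma is at most $(2t-p/2)^pe^{-p}\Phi(t)$, and (11) concludes the proof. □

**Lemma 2.** *Let $c\ge\max(\sqrt n,9/4)$.*

*a) The function $G(t)=\sum_df_d(t)g(d+1)$ is nonincreasing on $(c-5/4,c]$.*

*b) For each integer $j>c$, the function $G_j(t)=\sum_df_d(t)h(d+j)$ is nonincreasing on $(c-1,c]$. Moreover, $h$ is nonnegative and nonincreasing on the integers greater than $2c-1$.*

*Proof.* Both intervals lie in $(1,\infty)$, where every $f_d$ is continuous. It suffices to examine derivatives at non-integer $t$. Differentiating (9) gives

$$(d-t)f_d'(t)=d\,f_{d-1}(t)-(d-1)f_d(t).$$

Since $f_d(t)=0$ for $d<t$, any finitely supported sequence $H$ satisfies

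$$\frac{\mathrm d}{\mathrm dt}\sum_df_d(t)H(d)=\sum_{d>t}f_d(t)\Big\{\frac{(d+1)H(d+1)}{d+1-t}-\frac{(d-1)H(d)}{d-t}\Big\}.$$

This is nonpositive provided that, for all integers $d>t$,

$$H(d+1)\le\rho\,H(d),\qquad\rho=\frac{(d-1)(d+1-t)}{(d+1)(d-t)}=1-\frac{d+1-2t}{(d+1)(d-t)}.\tag{12}$$

a) Take $H(d)=g(d+1)$. If $d+1\ge n$, the left side of (12) is zero and the right side is nonnegative. Otherwise (12) is equivalent to

$$\frac{(d+1)(d+2)}n+\frac{t-1}{d-t}\ge2.\tag{13}$$

Here $t>1$, $d\ge2$ and $n\le c^2<(t+5/4)^2$. If $t<4/3$, then $n\le6$, and the first term alone is at least $2$. If $t\ge4/3$, use $(d+1)(d+2)\ge(d+5/4)^2$. The left side of (13) is then at least

$$1+\frac{2(d-t)}{t+5/4}+\frac{t-1}{d-t}\ \ge\ 1+\Big\{\frac{8(t-1)}{t+5/4}\Big\}^{1/2}\ \ge\ 2.$$

b) If $D>2c-1$ is an integer, then $D(D+1)\ge3c^2\ge3n$, so $h(D)\ge0$. For $D\ge n$ we have $h(D+1)=0$. For $D<n$,

$$\begin{aligned}
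\frac{h(D+1)}{h(D)}&=\Big(1-\frac Dn\Big)\Big\{1+\frac{2(D+1)}{D(D+1)-n}\Big\}\\
&\le\Big(1-\frac Dn\Big)\Big(1+\frac3D\Big)=1-\frac{D+3}n+\frac3D\le1.
\end{aligned}\tag{14}$$

This proves the assertion about $h$.

Now take $H(d)=h(D)$ with $D=d+j>2c-1$. We may assume $D<n$. If $d+1\le2t$, then $\rho\ge1$ and (12) follows from (14).

If $d+1>2t$, then $D+3>3c$. Also $D>3c/2$ and $n\le c^2$, so the ratio in (14) is at most $1-3/c+2/c=1-1/c$. On the other hand, $t>1$ and $d+1>c$ give $\rho\ge1-1/(d+1)\ge1-1/c$. Thus (12) holds again. □

*Proof of Theorem 3.* i) Construct $\nu_1,\ldots,\nu_{k-1}$ successively from the increments of a single walk $(S_d)$. At time $\nu_1+\cdots+\nu_{k-1}$ the walk exceeds $(k-1)c$. Hence this time is at least $J=\nu((k-1)c)$, and $J>c$. Only $d>c$ contributes to $\Pi_k(c)$, so the monotonicity of $h$ gives

$$\Pi_k(c)\le E[G_J(c)].$$

Let $\eta=S_J-(k-1)c\in(0,1)$. For $s>(k-1)c+1$, the strong Markov property gives

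$$f_D(s)=E[f_{D-J}(s-S_J);\ J<D]$$

almost everywhere. Both sides are continuous near $s=kc$, so the identity holds there. Multiplying by $h(D)$ and summing over $D$, we get $\Pi_1(kc)=E[G_J(c-\eta)]$. By Lemma 2 b), this is at least $E[G_J(c)]$.

ii) If $c\ge n$, then $\Pi_1(c)=0$. Assume $c<n$, and put

$$x^2=\frac{c^2}n\ge1,\qquad\omega=\frac1c\le\frac49,\qquad v=\frac cn,\qquad\delta=v-\omega=(x^2-1)\omega\in[0,1].$$

Write $\nu=\nu(c)$ and $M=\sum_df_d(c)g(d)$. We have the algebraic identity

$$\frac{d(d+1)}n-1=\Big(1-\frac cd\Big)\Big(\frac{d^2}n+\frac dc\Big)+(x^2-1+v)\frac dc.$$

Together with (9), it splits $\Pi_1(c)$ into three nonnegative terms:

$$\Pi_1(c)=\frac{E[\nu^2b(\nu)]}n+\frac{E[\nu\, b(\nu)]}c+(x^2-1+v)\frac Mc.\tag{15}$$

Lemma 1 bounds the first two, so we turn to $M$. For $t>1$, conditioning on $S_d$ gives

$$f_{d+1}(t)=\int_0^1f_d(t-1+s)\,\mathrm ds,\qquad\Pr(\nu(t)=d+1)=\int_0^1s\,f_d(t-1+s)\,\mathrm ds.$$

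Since $\sqrt s\le s+1/4$, Lemma 2 a) yields

$$M=\int_0^1G(c-1+s)\,\mathrm ds\le\int_0^1G\big(c-\tfrac54+\sqrt s\big)\,\mathrm ds=2E\big[g\big(\nu(c-\tfrac14)\big)\big].$$

Lemma 1 applies with $p=1$ and $t=c-1/4$, because $2t^2\ge c^2\ge n$. As $1/n=v\omega$, it gives

$$e^{2x^2}\frac Mc\le4\Big(1-\frac\omega2\Big)\exp\Big\{\frac v3+\frac{v\omega}{24}+\frac{\omega/3}{1-\omega/4}\Big\}.$$

All coefficients in the following series are negative, so

$$\log\Big(1-\frac\omega2\Big)+\frac{\omega/3}{1-\omega/4}=\sum_{j\ge1}\Big(\frac1{3\cdot4^{j-1}}-\frac1{j2^j}\Big)\omega^j\le-\frac\omega6-\frac{\omega^2}{24}.$$

Substituting $v=\omega+\delta$ and using $1/3+\omega/24<0.36$, we obtain

$$e^{2x^2}\frac Mc\le4e^{\omega/6+0.36\delta}.\tag{16}$$

It remains to show that $e^{2x^2}\Pi_1(c)$ is at most $8x^2-2=6+8\delta/\omega$. We distinguish two cases.

*Case $\delta\ge2/3$.* The function $e^{0.36\delta}/\delta$ decreases on $(0,1]$, and $e^{0.24}<4/3$. Hence $4e^{0.36\delta}\le8\delta$. Since $h\le g$, we have $\Pi_1(c)\le M$, and (16) gives

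$$e^{2x^2}\Pi_1(c)\le8c\delta e^{\omega/6}\le c(8\delta+6\omega)=8x^2-2.$$

*Case $\delta\le2/3$.* By convexity, the inequalities

$$e^{-4\delta/3}\le1-0.88\delta,\qquad e^{-2\delta/3}\le1-0.53\delta,\qquad e^{0.36\delta}\le1+0.41\delta$$

need only be checked at $\delta=2/3$. There the left sides are below $0.412$, $0.642$ and $1.272$, respectively, and all three inequalities hold. Put

$$A=(2-\omega)^2,\qquad B=(2-\omega/2)e^{-\omega/3},\qquad C=4e^{\omega/6}.$$

Then (15), Lemma 1 and (16) give

$$e^{2x^2}\Pi_1(c)\le x^2A(1-0.88\delta)+B(1-0.53\delta)+(x^2-1+v)\,C(1+0.41\delta).$$

Insert $x^2=1+\delta/\omega$ and $v=\omega+\delta$. This yields

$$e^{2x^2}\Pi_1(c)-(8x^2-2)\le I_0+\delta\Big(\frac{I_1}\omega-I_2\Big)+\delta^2\frac{I_3}\omega,\tag{17}$$

where

$$\begin{aligned}
I_0&=A+B+\omega C-6,&I_1&=A+(1+\omega)C-8,\\
I_2&=0.88A+0.53B-0.41\omega C,&I_3&=0.41(1+\omega)C-0.88A.
\end{aligned}$$

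Each of these functions is controlled on $[0,4/9]$ by its value at $\omega=4/9$. There $A=2.4197\ldots$, $B=1.5329\ldots$ and $C=4.3075\ldots$.

- $I_0$ is convex, vanishes at $0$, and is below $-0.13$ at $4/9$. So $I_0\le0$.
- $I_1$ is convex and vanishes at $0$, so $I_1/\omega$ is nondecreasing. Its value at $4/9$ is below $1.45$.
- $I_2$ is decreasing, and its value at $4/9$ exceeds $2.15$.
- $I_3-\omega$ is increasing, since $I_3'\ge0.41C>1$. At $4/9$ we have $I_3<0.43<4/9$. So $I_3\le\omega$.

The right side of (17) is therefore at most $\delta(1.45-2.15+2/3)\le0$. □

*Proof of Remark 1.* Equation (5) follows from (9) and from the computation (10) with $1/R=0$.

For the representation, the formula of Birnbaum and Tingey (1951) states that

$$\frac{n^n}{n!}\Pr(nD_n^+>c)=\sum_{c<k\le n}\frac{(k-c)^k}{k!}\,\frac{c(c+n-k)^{n-k-1}}{(n-k)!}.$$

With $z=Te^{-T}$, Lagrange inversion gives

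$$\sum_{j\ge0}\frac{c(c+j)^{j-1}}{j!}z^j=e^{cT},\qquad \sum_{k\ge0}\frac{(k-c)^k}{k!}z^k=\frac{e^{-cT}}{1-T}.$$

The terms with $k\le c$ in the second series sum to the solution $y(c)$ of (6). By (7), the generating function of $n^n\Pr(nD_n^+>c)/n!$ is thus

$$\frac1{1-T}-w(c)=\frac{E[T^{\nu(c)}]}{1-T}.$$

The coefficient of $z^n$ in $T^d/(1-T)$ is $b(d)n^n/n!$, which proves the claim. □

*Proof of Theorem 4.* Given the set of retained indices, the retained angles are independent with common law $E[Q(U)P_U(\cdot)]/E[Q(U)]$. Since $x_\gamma\ge1$, Theorem 1 and the definition of $\beta$ show that

$$\sup_A|\hat P(A)-P_u(A)|\le\varepsilon$$

with conditional probability at least $1-\gamma$. We work on this event.

For i), a quantile satisfies $\hat P([\theta_0,\hat q))\le\alpha\le\hat P([\theta_0,\hat q])$, and the two arcs have the same $P_u$-mass.

For ii), the coverage bound is immediate. The closure of any arc with $P_u$-mass at least $\alpha+2\varepsilon$ has $\hat P$-mass at least $\alpha+\varepsilon$. It is therefore among the arcs over which the length is minimized.

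For iii), let $\hat A$ be the chosen arc and $A$ any closed arc of the same width. Then

$$P_u(\hat A)\ge\hat P(\hat A)-\varepsilon\ge\hat P(A)-\varepsilon\ge P_u(A)-2\varepsilon.\qquad\square$$
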